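# Sharp Cost Growth Thresholds for Person-by-Person Optimality and Convexity in Dynamic Teams with Gaussian Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Witsenhausen's static reduction makes the cost of a dynamic team convex, person-by-person optimality implies global optimality under regularity conditions. We determine how fast a cost must grow for this method, or any other, to give that guarantee in two-person tracking teams. In these teams, a sender observes a finitely valued state and picks $u\in\mathbb R^m$ from a state-dependent compact convex set. A receiver observes $u$ in standard Gaussian noise and picks $v\in\mathbb R$. The tracking errors are penalized by a continuously differentiable convex loss $\Psi$, strictly convex and coercive in $v$. We ask for a loss with $\Psi(u,v)\le C(v)e^{\kappa|u|^2}$ for which the guarantee holds in every such team.

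For $m\ge2$, such a loss exists exactly when $\kappa\ge1/2$, which is the growth that Witsenhausen's reduction needs. For $m=1$, it exists exactly when $\kappa>1/8$, and a different policy-independent reduction covers this whole range. Below the thresholds, every loss has a four-state team with a suboptimal person-by-person optimal policy. We also prove lower bounds for convexity in policies with any number of decision makers. With linear Gaussian measurements and unconstrained actions, they exclude all polynomially bounded costs as soon as an action enters the measurement of a decision maker who affects the cost.

## 1. Introduction

A team is a group of decision makers (DMs) who minimize one expected cost using different measurements. It is *static* if no measurement depends on an action, and *dynamic* otherwise. A policy is *person-by-person (pbp) optimal* if no single DM can improve it. For static teams with smooth convex costs, Radner [2] and Krainak, Speyer and Marcus [3] proved, under integrability conditions, that such a policy is globally optimal.

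Static reductions are used to carry this theory over to dynamic teams. Sanjari, Başar and Yüksel [1] classify them according to whether they depend on the policies. The reduction of Ho and Chu [4] keeps the cost but depends on the policies, and [1] shows that it need not preserve pbp optimality. Witsenhausen's reduction [5] is policy-independent and does preserve pbp optimality, but it multiplies the cost by a likelihood ratio. The corollary in [1, Section 3], which builds on Yüksel and Saldi [6], shows that stationary policies are globally optimal if this product is convex in the actions and some regularity conditions hold.

This convexity hypothesis fails for Witsenhausen's counterexample [6, 7]. The closest positive result is due to Dvijotham, Fazel and Todorov [8, Theorems 3.1 and 5.1]. They show that risk-sensitive control through Gaussian noise of covariance $\Sigma$, with risk factor $\alpha$ and control penalty $u^\top Ru/2$, is convex when $\alpha R\succeq\Sigma^{-1}$. Their proof is also a change of measure. For unit covariance, a factor $e^{|u|^2/2}$ in the cost cancels the curvature of the Gaussian density.

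These are sufficient conditions. They leave open whether a more slowly growing cost could give the same guarantee, through a better reduction or through an argument that avoids convexity. We know of no earlier lower bound on this growth. We find the exact answer for tracking teams, and it depends on the dimension of the channel.

**Contributions.**

(i) For teams with additive Gaussian noise and unconstrained actions that enter the measurements linearly, we characterize the costs that satisfy the convexity hypothesis of [1, Section 3]. They all grow with exponent at least $1/2$ (Proposition 3.1).

(ii) For tracking teams over a channel of dimension at least two, no method improves this exponent. Every loss with a smaller exponent has a team with a suboptimal pbp optimal policy (Theorem 4.3).

(iii) For tracking teams over a scalar channel, the exponent can be lowered to any number above $1/8$ (Theorem 4.4), but not to $1/8$ (Theorem 4.3). Growth in the receiver's action is unrestricted here, and it is doubly exponential in our construction.

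(iv) The same lower bounds hold for convexity in policies with $N$ DMs, when the channel noise is independent of the cost-relevant state (Theorem 5.2). Without independence, a weaker and nearly sharp bound still excludes polynomial costs (Theorem 5.3).

Section 2 gives the models. Section 3 treats Witsenhausen's reduction, Section 4 treats tracking teams, and Section 5 treats $N$-DM teams. Section 6 concludes. The longer proofs are in the Appendix.

## 2. Information Structures and Static Reductions

We write $\varphi$ for the standard Gaussian density in the appropriate dimension.

### 2.1. Sequential Teams and Policy-Independent Static Reductions

**Problem $(\mathcal P)$.** The DMs $1,\dots,N$ act in order. DM$^i$ observes $y^i$, a measurable function of exogenous variables and earlier actions. It chooses $u^i=\gamma^i(y^i)\in\mathbb R^{n_i}$, with $\gamma^i$ Borel. The team minimizes
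$$J(\gamma)=E[c(\omega_0,u^1,\dots,u^N)]\in[0,\infty],$$
where $\omega_0$ is exogenous and $c\ge0$ is Borel. We assume that $\bar c(u):=E[c(\omega_0,u)]$ is finite for every fixed action vector $u$.

**Definition 2.1.** A policy is *globally optimal* if it minimizes $J$. It is *pbp optimal* if each component minimizes $J$ when the others are held fixed. The team is *convex in policies* if $J$ is convex under pointwise convex combinations of policies (cf. [6]).

**Definition 2.2.** A *policy-independent static reduction* is a static team with the same policies and the same function $J$. It is *convex* if its cost is nonnegative and convex in the actions for almost every value of its exogenous variables.

This includes the change of measure used in [1, 5], but allows other constructions. A team with a convex reduction is convex in policies.

### 2.2. Tracking Teams

**Definition 2.3.** A *loss* is a convex $C^1$ function $\Psi:\mathbb R^m\times\mathbb R\to[0,\infty)$ such that each $\Psi(u,\cdot)$ is strictly convex and tends to infinity as $|v|\to\infty$. It has *order* $\kappa>0$ if
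$$C(v):=\sup_u\Psi(u,v)e^{-\kappa|u|^2}<\infty\qquad\text{for every }v.\tag{2.1}$$

The order is an upper bound, so a polynomially bounded loss has every positive order.

**Problem $(\mathcal P_\Psi)$.** A state $x$ takes finitely many values, with probabilities $\pi_x>0$. Each state has targets $(a_x,b_x)\in\mathbb R^m\times\mathbb R$ and a nonempty compact convex set $U_x\subset\mathbb R^m$. The sender observes $x$ and chooses $u_x\in U_x$. The receiver observes $y=u_x+w$, where $w$ is standard Gaussian and independent of $x$, and chooses $v\in\mathbb R$. The expected cost is
$$J=E[\Psi(u_x-a_x,\,v-b_x)].$$
We call this a *tracking team* with loss $\Psi$. Its information structure is that of Witsenhausen's counterexample.

Given $(u_x)$, the receiver's best response is, up to Lebesgue-null sets, the pointwise minimizer of
$$v\longmapsto\sum_x\pi_x\varphi(y-u_x)\Psi(u_x-a_x,v-b_x).\tag{2.2}$$
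The derivative in $v$ is continuous and strictly increasing. Hence the minimizer is unique and depends continuously on the data. It lies between the smallest and largest minimizers of the summands, so it is bounded in $y$.

*Question 1.* For which $\kappa$ is there a loss of order $\kappa$ such that pbp optimality implies global optimality in all its tracking teams?

We call $(m,\kappa)$ **subcritical** if $m=1$ and $\kappa\le1/8$, or if $m\ge2$ and $\kappa<1/2$.

## 3. Convexity under Witsenhausen's Static Reduction

Consider $(\mathcal P)$ with measurements
$$y^i=h^i(\omega_0,y^1,\dots,y^{i-1})+(Bu)^i+w^i.$$
Here $B\ne0$ is strictly lower block triangular, and $(w^i)_i$ is standard Gaussian and independent of $\omega_0$. For positive reference densities $q^i$, Witsenhausen's reduced cost is
$$\tilde c=c(\omega_0,u)\prod_i\frac{\varphi(y^i-h^i-(Bu)^i)}{q^i(y^i)}.$$

**Proposition 3.1.** *Fix $\omega_0$. The reduced cost is convex in $u$ for almost every $y$ if and only if $c(\omega_0,\cdot)\equiv0$ or*
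$$c(\omega_0,u)=\exp\big(\tfrac12|Bu|^2+V(u)\big)$$
*for a finite convex function $V$.*

*Proof.* We adapt Montel's criterion for log-convexity [9]. Put $f(u)=c(\omega_0,u)e^{-|Bu|^2/2}$ and $z^i=y^i-h^i$. The triangular map $y\mapsto z$ is a bijection that preserves Lebesgue measure. Up to a positive factor independent of $u$, we have $\tilde c=f(u)e^{\langle z,Bu\rangle}$. This proves sufficiency.

Conversely, convexity for almost every $z$ gives convexity for every $z$ by passing to limits. In particular, $f$ is convex and hence continuous. If $Bd\ne0$, then $s=\langle z,Bd\rangle$ can be any real number, and
$$2f(u)\le e^sf(u+d)+e^{-s}f(u-d).$$
Taking the infimum over $s$ gives $f(u)^2\le f(u+d)f(u-d)$. By continuity this holds for all $d$. Thus $f$ either vanishes identically or is positive and log-convex. ∎

Sufficiency is the mechanism of [8]. Since $V$ is bounded below by an affine function, necessity shows that the hypothesis in [1, Section 3] requires growth exponent at least $1/2$ in this model.

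**Example 3.2.** The loss $\Psi(u,v)=\exp(|u|^2/2+v^2)$ has order $1/2$. Witsenhausen's reduction is convex for each of its tracking teams.

## 4. Person-by-Person Optimality in Tracking Teams

The following theorem answers Question 1.

**Theorem 4.1.** *Let $m\ge1$ and $\kappa>0$. The following are equivalent.*

*(a) Some loss of order $\kappa$ has a convex policy-independent static reduction in each of its tracking teams.*

*(b) Some loss of order $\kappa$ makes each of its tracking teams convex in policies.*

*(c) For some loss of order $\kappa$, every pbp optimal policy of each of its tracking teams is globally optimal.*

*(d) Either $m=1$ and $\kappa>1/8$, or $m\ge2$ and $\kappa\ge1/2$.*

*If the reduction in (a) must be Witsenhausen's, then (a) holds exactly when $\kappa\ge1/2$, for every $m$.*

We prove it after giving the lower bound and the construction.

### 4.1. Suboptimal PBP Optimal Policies below the Threshold

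Suppose that the receiver plays $\bar v$ on the slab $\{y:|\langle y-\bar u,d\rangle+\theta|\le1\}$ and plays $0$ elsewhere, where $d$ is a unit vector. If the sender plays $\bar u+td$ and the targets are zero, the expected cost is
$$F(t)=p(t)\Psi(\bar u+td,\bar v)+(1-p(t))\Psi(\bar u+td,0),\qquad p(t)=\int_{-1}^1\varphi(s-\theta-t)\,ds.\tag{4.1}$$

**Lemma 4.2.** *Let $(m,\kappa)$ be subcritical. Let $\Psi:\mathbb R^m\times\mathbb R^k\to[0,\infty)$ be any function that satisfies (2.1) and has $\Psi(0,\cdot)$ unbounded. Then there are $\bar u,d,\theta$, $\bar v\ne0$ and $\delta>0$ such that*
$$F(0)>\max\{F(-\delta),F(\delta)\}.$$

*Proof.* See Appendix A.1. ∎

The lemma already rules out convexity in policies. To rule out (c), we make an approximation of the slab policy a best response. We then separate two local minima so that no single DM gains by moving from one to the other.

**Theorem 4.3.** *Let $(m,\kappa)$ be subcritical, and let $\Psi$ be any loss of order $\kappa$. Some tracking team with loss $\Psi$ has a pbp optimal policy that is not globally optimal. The team can be chosen with four states, with three of the sets $U_x$ single points and the fourth a segment.*

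*Proof.* See Appendix A.2. ∎

### 4.2. A Convex Static Reduction for Scalar Channels

For an integer $n\ge1$, define $\ell:\mathbb R^2\to(0,\infty)$ implicitly by
$$v=\log\ell-\exp(nu^2/\ell).\tag{4.2}$$
For fixed $u$, the right side has positive derivative in $\ell$ and has range $\mathbb R$. Thus $\ell$ is well defined and smooth, and $\partial_v\ell>0$.

**Theorem 4.4.** *Let $m=1$ and $\kappa>1/8$. There are $n$ and $A>0$ such that*
$$\Psi_\kappa(u,v)=2Ae^{\kappa u^2}+e^{\ell(u,v)}+e^{\ell(u,-v)}$$
*is a loss of order $\kappa$. Each of its tracking teams has a policy-independent static reduction whose cost is smooth and convex in $(u,v)$ on all of $\mathbb R^2$.*

*Proof.* See Appendix A.3. ∎

Witsenhausen's reduction multiplies the whole cost by the likelihood ratio. The new reduction leaves this factor off the term $2Ae^{\kappa u^2}$, which does not involve the receiver, and spreads that term over a wide Gaussian reference law. Its curvature then compensates for the nonconvexity of the remaining terms.

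*Proof of Theorem 4.1.* Clearly (a) implies (b). Theorem 4.3 shows that (c) implies (d). Example 3.2 and Theorem 4.4 show that (d) implies (a).

To show that (b) implies (c), let $(u^*,g^*)$ be pbp optimal, where $u^*=(u_x^*)$. Let $u$ be any other sender policy and let $g$ be the best response to it. Both $g^*$ and $g$ can be taken bounded, by (2.2). By dominated convergence,
$$j(s,t)=J\big(u^*+s(u-u^*),\ g^*+t(g-g^*)\big)$$
is $C^1$ on $[0,1]^2$. It is convex by (b), and pbp optimality makes both partial derivatives nonnegative at the origin. Hence $j(1,1)\ge j(0,0)$, which proves global optimality.

For the last assertion, take one state with zero targets and let $U_x$ range over the balls of integer radius centered at the origin. Convexity of Witsenhausen's reduced cost for all these teams gives convexity on $\mathbb R^m\times\mathbb R$. Proposition 3.1 then forces $\kappa\ge1/2$. The converse is Example 3.2. ∎

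**Remark 1.** Theorem 4.1 concerns guarantees that hold for all priors, targets and constraint sets. A particular team with a slowly growing cost can still be tractable. For instance, linear policies are optimal in Witsenhausen's counterexample for some parameters [10].

## 5. Convexity of Dynamic Teams with Several Decision Makers

We return to $(\mathcal P)$ and write action vectors as $(u^{-j},v)$, where $v$ is the action of DM$^j$. A policy is *simple* if each component takes finitely many values. DM$^j$ is *relevant* if two simple policies that differ only in component $j$ can have different costs.

**Lemma 5.1.** *If $(\mathcal P)$ is convex in policies and DM$^j$ is relevant, then $\bar c(0,\cdot)$ is unbounded.*

*Proof.* Simple policies form a vector space. On it, $J$ is finite, because it is bounded by a finite sum of values of $\bar c$. Suppose that $\bar c(0,\cdot)\le C$. If a policy $g$ of DM$^j$ takes $k$ values, then $J(0,sg)\le kC$ for all real $s$. A finite convex function that is bounded above on a line is constant on every parallel line. Hence adding $g$ to component $j$ never changes the cost of a simple policy, and DM$^j$ is not relevant. ∎

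### 5.1. Channel Noise Independent of the State

**Theorem 5.2.** *Let $(\mathcal P)$ be convex in policies and let DM$^j$ be relevant. Suppose that $y^j$ contains a component $Bu^{-j}+w$, with $w$ standard Gaussian and independent of $\omega_0$. Let $D$ be a matrix with $m\ge1$ columns such that $BD$ has orthonormal columns. If*
$$\bar c(Dx,v)\le C(v)e^{\kappa|x|^2}\qquad\text{for all }x,v,$$
*with $\kappa>0$ and $C(v)<\infty$, then $\kappa>1/8$. If also $m\ge2$, then $\kappa\ge1/2$.*

*Proof.* Suppose that $(m,\kappa)$ is subcritical. By Lemma 5.1, Lemma 4.2 applies to $\Psi(x,v)=\bar c(Dx,v)$. Let the other DMs use the constant actions $Dx$. Then DM$^j$ can compute
$$(BD)^\top(BDx+w)=x+w',$$
where $w'$ is standard Gaussian and independent of $\omega_0$. Let it apply the slab policy to this vector. Along $x=\bar u+td$, the cost is $F(t)$, which is not convex. This is a contradiction. ∎

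Example 3.2 and Theorem 4.4, with one state and unconstrained actions, show that both bounds are sharp.

### 5.2. State-Dependent Measurements and Control Sharing

In linear-quadratic-Gaussian teams, the random part of a measurement is usually correlated with the cost-relevant state. For this case, define
$$M(r)=\sup_{|u|\le r}\big(E[c(\omega_0,u)^2]\big)^{1/2}.$$

**Theorem 5.3.** *Let $(\mathcal P)$ be convex in policies and let DM$^j$ be relevant. Suppose that a fixed linear function of $y^j$ equals*
$$\xi=\langle b,u^{-j}\rangle+Z,\qquad |b|=1,$$
*where $Z\sim N(0,\sigma^2)$ is exogenous and may be dependent on $\omega_0$. Then $\sigma>0$. If $M$ is finite, there is a constant $C$ such that*
$$M\big(CM(r)\big)\ge\exp\Big(\frac{r^2}{16\sigma^2}\Big)\qquad\text{for all large }r.\tag{5.1}$$
*In particular, $M$ is not polynomially bounded.*

*Proof.* See Appendix A.4. ∎

The next example shows that (5.1) is tight up to constants and a factor $1+r$. It also shows that independence cannot be dropped from Theorem 5.2.

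**Example 5.4.** Let $K:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $K(K(r))\ge e^{r^2/2}$ for all $r$. For any $\varepsilon\in(0,1)$, one may take $K(r)=A\exp((r+r_0)^\varepsilon)$ with $A$ and $r_0$ large.

DM$^1$ has no information. DM$^2$ observes $y=\omega_0+u+w$, where $\omega_0,w$ are independent standard Gaussians. Let
$$c(\omega_0,u,v)=K(|u|)+\big(|v|-K(|u|)\big)^+e^{-\omega_0u-u^2/2}.$$
The exponential factor shifts the mean of $\omega_0$ to $-u$. Therefore
$$J(u,g)=E\max\{K(|u|),|g(Y)|\},\qquad Y\sim N(0,2).$$
This is convex, and DM$^2$ is relevant.

The exponential factor has $L^2$ norm $e^{u^2/2}$. For $|v|\le r$, it contributes only when $K(|u|)<r$, and then $e^{u^2/2}\le K(K(|u|))\le K(r)$. Thus $M(r)\le(1+r)K(r)$.

**Remark 2.** The case $\sigma=0$ of Theorem 5.3 covers control sharing. The theorem in [1, Section 5.2] states that control-sharing teams with convex costs are convex in policies. The example preceding it forms convex combinations after replacing policies by their static representatives. That interpretation is necessary, since the statement fails for pointwise combinations. For instance, take $c=u^2+v^2$ and $v=2\cdot\mathbf 1_{\{u=0\}}$. The costs at $u=-1,0,1$ are $1,4,1$.

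## 6. Conclusion

For tracking teams over Gaussian channels, convex static reducibility, convexity in policies, and global optimality of all pbp optimal policies have the same growth threshold. Witsenhausen's reduction attains it in dimension at least two and misses it by a factor of four in dimension one. We have not determined the thresholds when growth in the receiver's action is also restricted, or when the noise is not Gaussian.

## Appendix

### A.1. Proof of Lemma 4.2

*Step 1: a comparison function.* We find a $C^2$ function $\Lambda\ge\kappa|u|^2$ and constants $\rho\in(0,1)$ and $D$ with the following properties. First, $\nabla^2\Lambda\preceq\rho I$. Second, with $\delta=4/(1-\rho)$, every $u$ has a unit vector $d$ satisfying
$$\Lambda(u)-\tfrac12\langle\nabla\Lambda(u),d\rangle^2\ge\max_\pm\kappa|u\pm\delta d|^2-D.\tag{A.1}$$

For $m\ge2$, take $\Lambda=\kappa|u|^2$, $\rho=2\kappa$, $d\perp u$ and $D=\kappa\delta^2$.

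For $m=1$, take
$$\Lambda(u)=u^2/4+8\sqrt{32^2+u^2}.$$
Then $\Lambda''\le3/4$, so we may use $\rho=3/4$ and $\delta=16$. Since $|\Lambda'|\le|u|/2+8$,
$$\Lambda-\tfrac12(\Lambda')^2\ge u^2/8+4|u|-32=(|u|+16)^2/8-64.$$
Thus (A.1) holds with $D=64$.

*Step 2: locating the peak.* Choose $\bar v\ne0$ with $\Psi(0,\bar v)>8C(0)e^{D+\Lambda(0)}$. Put
$$S=\sup_u\Psi(u,\bar v)e^{-\Lambda(u)}.$$
Then $8C(0)e^D<S<\infty$. Choose $\bar u$ with $\Psi(\bar u,\bar v)e^{-\Lambda(\bar u)}\ge S/2$. Take $d$ from (A.1) at $\bar u$, and set $\theta=\langle\nabla\Lambda(\bar u),d\rangle$. Taylor's formula gives
$$\Psi(\bar u+td,\bar v)\le Se^{\Lambda(\bar u+td)}\le2\Psi(\bar u,\bar v)e^{\theta t+\rho t^2/2}.$$
From (4.1),
$$p(t)\le p(0)e^{|t|-\theta t-t^2/2},\qquad p(0)=e^{-\theta^2/2}\int_{-1}^1\cosh(s\theta)\varphi(s)\,ds\ge\tfrac12e^{-\theta^2/2}.$$

Let $T=p(0)\Psi(\bar u,\bar v)$, so that $F(0)\ge T$. Since $\delta-(1-\rho)\delta^2/2=-\delta\le-4$,
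$$F(\pm\delta)\le T/2+C(0)e^{\kappa|\bar u\pm\delta d|^2}.$$
On the other hand, (A.1) gives
$$T/2\ge\frac S8e^{\Lambda(\bar u)-\theta^2/2}>C(0)\max_\pm e^{\kappa|\bar u\pm\delta d|^2}.$$
Hence $F(\pm\delta)<T\le F(0)$. ∎

### A.2. Proof of Theorem 4.3

*Step 1: the team.* Take $\bar u,d,\theta,\bar v,\delta$ from Lemma 4.2, and put $z=\bar u-\theta d$. Let $s_0$ minimize $\Psi(0,\cdot)$, and put $L(v)=\Psi(0,v+s_0)$. Thus $L$ is strictly convex and is minimized at $0$.

For $R,\varepsilon>0$ and an interval $I\subset[-\delta,\delta]$, use the following four states. Normalizing their weights only rescales $J$.

| Weight | $a_x$ | $b_x$ | $U_x$ |
|---|---|---|---|
| $1$ | $z$ | $\bar v-s_0$ | $\{a_x\}$ |
| $e^{R^2/2-R}$ | $z+Rd$ | $-s_0$ | $\{a_x\}$ |
| $e^{R^2/2-R}$ | $z-Rd$ | $-s_0$ | $\{a_x\}$ |
| $\varepsilon$ | $0$ | $0$ | $\{\bar u+td:t\in I\}$ |

The sender's only choice is $t$. All signals lie on the line $z+\mathbb Rd$, so by (2.2) the receiver's best response depends only on $\xi=\langle y-z,d\rangle$. Define
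$$r(\xi)=2e^{-R}\cosh(R\xi),\qquad\lambda_t(\xi)=\frac{\varphi(\xi-\theta-t)}{\varphi(\xi)},\qquad\Psi_t=\Psi(\bar u+td,\cdot).$$
For a receiver policy $g(\xi)$, we have $J(t,g)=J_0(g)+\varepsilon F(t,g)$, where
$$J_0(g)=\int[L(g-\bar v)+rL(g)]\varphi\,d\xi,\qquad F(t,g)=\int\Psi_t(g)\lambda_t\varphi\,d\xi.$$
The best response $g_t$ is the unique pointwise solution of
$$L'(g_t-\bar v)+rL'(g_t)+\varepsilon\lambda_t\Psi_t'(g_t)=0.\tag{A.2}$$
It is continuous in $(\xi,t,\varepsilon)$ for $\varepsilon\ge0$. For $|t|\le\delta$, its values lie in a compact interval independent of all parameters. This justifies the uses of dominated convergence below.

*Step 2: the optimized cost has a peak.* Let $g^\circ$ solve (A.2) with $\varepsilon=0$. It minimizes $J_0$. As $R\to\infty$, $r(\xi)$ tends to $0$ for $|\xi|<1$ and to infinity for $|\xi|>1$. Hence $g^\circ\to\bar v\mathbf 1_{[-1,1]}$ almost everywhere, and $F(t,g^\circ)\to F(t)$. Fix $R>|\theta|+\delta$ such that
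$$F(0,g^\circ)>\max_\pm F(\pm\delta,g^\circ).$$

Put $V(t)=J(t,g_t)$. Optimality of $g^\circ$ and of $g_t$ gives
$$F(t,g_t)\le\frac{V(t)-J_0(g^\circ)}{\varepsilon}\le F(t,g^\circ).$$
The left side tends to the right side as $\varepsilon\downarrow0$. Fix $\varepsilon>0$ so small that
$$V(0)>\max_\pm V(\pm\delta).\tag{A.3}$$
The function $(s,t)\mapsto J(s,g_t)$ is continuous, and so is $V$.

*Step 3: different signals have different best responses.* Suppose that $g_s=g_t=g$ for distinct $s,t\in[-\delta,\delta]$. Since $R>|\theta|+\delta$, the ratio $r/(1+\lambda_t)$ tends to infinity as $|\xi|\to\infty$. By (A.2), $g(\xi)\to0$ at both ends of the line.

The function $g$ is not identically zero. Otherwise, (A.2) and $L'(-\bar v)\ne0$ would force both $\lambda_s$ and $\lambda_t$ to be constant, giving $s=-\theta=t$.

By continuity, $g$ therefore takes every value in some open interval at two distinct points. Choose such a value other than the unique zero of $\Psi_t'$. Equation (A.2) for $s$ and $t$ gives
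$$\lambda_s\Psi_s'(g)=\lambda_t\Psi_t'(g).$$
Thus $\lambda_s/\lambda_t$ has the same value at the two points. This is impossible, since that ratio is a positive multiple of $e^{(s-t)\xi}$.

Hence $g_s\ne g_t$. These functions are continuous, so they differ on an open set. Uniqueness of the pointwise minimizer now gives
$$J(s,g_t)>V(s)\qquad(s\ne t).\tag{A.4}$$

*Step 4: choosing the segment.* By (A.3), choose $h$ with $\max_\pm V(\pm\delta)<h<V(0)$. Set
$$t_-=\sup\{t\in[-\delta,0]:V(t)<h\},\qquad t_+=\inf\{t\in[0,\delta]:V(t)<h\}.$$
Then $t_-<0<t_+$, $V(t_\pm)=h$, and $V\ge h$ on $[t_-,t_+]$.

By (A.4), $J(s,g_{t_-})>h$ for $s\in(t_-,t_+]$. This inequality persists slightly to the right of $t_+$. By the definition of $t_+$, we can therefore choose $t_1\in(t_+,\delta]$ such that
$$V(t_1)<h,\qquad J(s,g_{t_-})>h\quad\text{for all }s\in(t_-,t_1].$$
Take $I=[t_-,t_1]$. The policy $(t_-,g_{t_-})$ is pbp optimal and has cost $h$, while $(t_1,g_{t_1})$ has smaller cost. ∎

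### A.3. Proof of Theorem 4.4

Since $\kappa>1/8$, we can choose $\alpha\in(1/8,\kappa)$ and $\beta\in(0,1/2)$ with $\alpha\beta>1/16$. Put
$$\Delta=2-\frac1{2\sqrt{\alpha\beta}}>0,$$
and choose $n\ge1$ with $n\Delta^2\ge1+2/\beta$.

Throughout, primes denote derivatives along an arbitrary line $t\mapsto(u+t,v+\tau t)$. A continuous function that is convex along all these lines is convex on $\mathbb R^2$.

*Step 1: curvature of $\ell$.* Write $p=\ell'$. We claim that
$$\ell''\ge0\ \text{ everywhere},\qquad\ell''\ge1\ \text{ whenever }\ \ell\ge\alpha u^2+\beta p^2.\tag{A.5}$$
Put $q=u^2/\ell$, $r=up/\ell$ and $H=ne^{nq}\ge1$. Then
$$q'=\frac u\ell(2-r),\qquad q''=\frac{2(1-r)^2-q\ell''}{\ell}.$$
Differentiating (4.2) twice and multiplying by $\ell$ gives
$$(1+qH)\ell''=\frac{p^2}{\ell}+H\big[nq(2-r)^2+2(1-r)^2\big].\tag{A.6}$$
This proves the first claim.

If $\ell\ge\alpha u^2+\beta p^2$, then $|r|\le1/(2\sqrt{\alpha\beta})=2-\Delta$, and $r^2=qp^2/\ell\le q/\beta$. The bracket in (A.6) is then at least
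$$q+2q/\beta+2(1-r)^2\ge q+2r^2+2(1-r)^2\ge q+1.$$
Since $H(q+1)\ge1+qH$, the second claim follows.

*Step 2: $\Psi_\kappa$ is a loss of order $\kappa$.* By Step 1, $\ell$ is convex. Since $\partial_v\ell>0$, the function $e^\ell$ is strictly convex in $v$. Equation (4.2) gives $\ell\ge e^v$, so $\Psi_\kappa$ is coercive in $v$. If $\ell\ge\kappa u^2$, then (4.2) also gives $\log\ell\le v+e^{n/\kappa}$. Hence, in all cases,
$$\ell(u,v)\le\kappa u^2+\exp(v+e^{n/\kappa}),$$
which proves (2.1).

*Step 3: bounding the failure of convexity.* Fix $y$, and put $z=y-u$ and $G=\exp(\ell-z^2/2)$. Then
$$G''=G\big[\ell''-1+(p+z)^2\big]\ge-G.$$
Wherever $G''<0$, we have $\ell''<1$ and $|p+z|<1$. By (A.5), at such a point
$$\log G<\alpha u^2+\beta(|z|+1)^2-z^2/2.$$

Choose $\eta>0$ with $\alpha+2\eta\le\kappa$ and $\beta+2\eta<1/2$. For some constant $C_1$ and all $z$,
$$\beta(|z|+1)^2-z^2/2\le C_1-2\eta z^2.$$
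Also, $y^2\le2z^2+2u^2$. It follows that, at every point and along every such line,
$$G''\ge-\exp(C_1+\kappa u^2-\eta y^2).$$

Let $\psi(y)=\sqrt{\eta/\pi}\,e^{-\eta y^2}$, which is a probability density. Since $(e^{\kappa u^2})''\ge2\kappa e^{\kappa u^2}$, there is one constant $A$ such that
$$\Phi_y(u,v)=Ae^{\kappa u^2}\psi(y)+e^{\ell(u,v)}\varphi(y-u)$$
is convex for every $y$.

*Step 4: the reduction.* Let $y$ have density $\psi$, independently of $x$, and use the cost
$$\tilde c(x,y,u,v)=\frac{\Phi_{y-a_x}(u-a_x,v-b_x)+\Phi_{y-a_x}(u-a_x,b_x-v)}{\psi(y)}.$$
It is nonnegative, smooth and convex in $(u,v)$. Since $\int\psi(y-a_x)\,dy=1$, every $u$ and every receiver policy $g$ satisfy
$$\int\tilde c(x,y,u,g(y))\psi(y)\,dy=\int\Psi_\kappa(u-a_x,g(y)-b_x)\varphi(y-u)\,dy.$$
Thus this static team has the same function $J$. ∎

### A.4. Proof of Theorem 5.3

Let the other DMs use the constant actions $tb$, so that $\xi=t+Z$.

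Suppose that $\sigma=0$. Let DM$^j$ play $v$ when $\xi=0$ and play $0$ otherwise. Convexity at $t=-1,0,1$ gives
$$2\bar c(0,v)\le\bar c(b,0)+\bar c(-b,0)\qquad\text{for every }v.$$
This contradicts Lemma 5.1, so $\sigma>0$.

The function $\bar c(0,\cdot)$ is convex and nonconstant, so it has a nonzero subgradient somewhere. Hence there are a unit vector $d$ and $\alpha>0$ such that $\bar c(0,sd)\ge\alpha s$ for all large $s$. In particular, $M(r)\ge\alpha r$ for large $r$.

For large $r$, set $s=2M(r)/\alpha\ge2r$. Let DM$^j$ play $sd$ when $|\xi|\le r/2$ and play $0$ otherwise. Write $J_t$ for the resulting cost, and put
$$P_r=P(|Z|\ge r/2)\le2e^{-r^2/(8\sigma^2)}.$$
The Cauchy–Schwarz inequality gives
$$J_0\ge2M(r)-M(2s)\sqrt{P_r},\qquad J_{\pm r}\le M(r)+M(2s)\sqrt{P_r}.$$
Convexity requires $2J_0\le J_r+J_{-r}$. Therefore
$$M\Big(\frac4\alpha M(r)\Big)\ge\frac{M(r)}{2\sqrt2}\,e^{r^2/(16\sigma^2)}.$$
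Since $M(r)\to\infty$, this proves (5.1). ∎
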